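\documentclass[a4paper,10pt,reqno]{article}
\usepackage[a4paper,hmargin=3cm,vmargin=3.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\ga}{g^{\ast}}
\newcommand{\Y}{\mathcal{Y}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\row}{row}

\title{The training time of implicit $\ell^1$-regularization:\\
Tight bounds for every depth and the optimality of two layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
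\maketitle

\begin{abstract}
Gradient flow on a diagonal linear network with small initialization scale $\alpha$ approximates the interpolator of least $\ell^1$-norm. Matt and St\"oger showed that the error of the limit point has order $\alpha^{1-\varrho}$ at depth $D=2$ and order $\alpha$ at depth $D\ge3$, which favors deep networks. We prove that this ordering is reversed when training time is counted, and we determine how much any other architecture can gain. For generic data, the time needed for accuracy $\eps$ has order $\log(1/\eps)$ or $\eps^{-1}$ at depth two, according to an explicit criterion. At depth $D\ge3$ the corresponding orders are $\eps^{-1+2/D}$ and $\eps^{-2+2/D}$. Uniformly over the labels, depth two needs time $\eps^{-1}\log(1/\eps)$ and depth $D$ needs time $\eps^{-2+2/D}$. Our main lower bound shows that $\eps^{-1}\log(1/\eps)$ is optimal among all commuting parameterizations of bounded curvature, whatever their size, depth, or initialization. Every smooth architecture with zero initial output needs time $\eps^{-1}$ if small labels are admitted. For normalized labels, we construct a non-commuting architecture which needs only time $\log^2(1/\eps)$.
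\end{abstract}

\section{Introduction}

An overparameterized model can fit its training data in many ways, and the training algorithm decides which fit is returned. Reparameterized linear regression is a standard setting in which this choice can be computed. Given $A\in\R^{N\times d}$ with $N<d$ and $y\in\R^N$, one writes the regression vector as $x=\phi(w)$ and runs the gradient flow
\begin{equation}\label{eq:flow}
\dot w=-\nabla_w\tfrac12\norm{y-A\phi(w)}^2,\qquad w(0)=w_0,\qquad x(t):=\phi(w(t)).
\end{equation}
The diagonal linear network of depth $D\ge2$ and initialization scale $\alpha$ is
\begin{equation}\label{eq:dln}
\phi(u,v)=u^{\odot D}-v^{\odot D},\qquad u(0)=v(0)=\alpha^{1/D}\mathbf 1 .
\end{equation}
Its limit $x^\infty(\alpha)$ minimizes a Bregman divergence over the solutions of $Ax=y$ \cite{Woo}, and for small $\alpha$ it is close to a solution $\ga$ of least $\ell^1$-norm \cite{Woo,CMR,WAH}. Suppose that $\ga$ is unique, with support $S$, and put
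\[
\varrho:=\max_{0\ne m\in\ker A}\frac{-\sum_{i\in S}\sign(\ga_i)m_i}{\norm{m_{S^c}}_1}\in[0,1).
\]

\begin{theorem}[Matt and St\"oger \cite{MS}]\label{thm:MS}
If $\varrho>0$, then as $\alpha\downarrow0$ the error $\norm{x^\infty(\alpha)-\ga}$ has order $\alpha^{1-\varrho}$ for $D=2$ and order $\alpha$ for $D\ge3$.
\end{theorem}

This suggests that depth strengthens the implicit regularization, and one may ask whether another architecture would do better still. The scale $\alpha$ cannot be the basis of such a comparison. It has no common meaning across architectures, and it can be decreased at will by anyone who is prepared to train longer. We therefore fix an accuracy $\eps$ and ask when $x(t)$ can first be within $\eps$ of $\ga$. At every depth the Hessian of the loss at the limit has norm of order one, so this time is the natural proxy for the number of iterations at a constant stable step size.

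\paragraph{Our contribution:}
We determine the order of this time for the networks \eqref{eq:dln}, with the best small $\alpha$ and with the stopping time chosen by an oracle.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & $D=2$ & $D\ge3$\\
\midrule
one generic instance, clean case & $\log(1/\eps)$ & $\eps^{-1+2/D}$\\
one generic instance, spurious case & $\eps^{-1}$ & $\eps^{-2+2/D}$\\
one matrix, all normalized labels & $\eps^{-1}\log(1/\eps)$ & $\eps^{-2+2/D}$\\
\bottomrule
\end{tabular}
\end{center}
An instance is spurious if the last saddle visited by the flow uses a coordinate outside $S$. This criterion does not depend on $D$. In each row, every additional layer costs a power of $1/\eps$.

We then show that the two-layer network is optimal in a much larger class. The time $\eps^{-1}\log(1/\eps)$ is necessary for every commuting parameterization of bounded curvature. This is the class for which the description by a Bregman divergence, the starting point of \cite{MS}, is available \cite{LWLA}. For arbitrary smooth architectures with zero initial output we prove the lower bound $\eps^{-1}$, using labels of small norm. An explicit construction shows that an exponential speedup is possible when commutativity is dropped and the labels are normalized.

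\paragraph{Outline of this paper:}
Section~\ref{sec:main} states the results and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:proofs} proves the three theorems. Section~\ref{sec:sharp} contains the constructions, and Section~\ref{sec:disc} lists open questions. The appendix shows that our assumption on the data is generic.

\paragraph{Notation:}
Norms without a subscript are Euclidean or operator norms. The columns of $A$ are $a_i$, its row space is $\row(A)$, and $A_I$ is the submatrix with columns in $I$. The orthogonal projection onto $(\operatorname{range}A_I)^\perp$ is $\Pi_I$, and $e_j$ is a standard basis vector. We write $r(t):=y-Ax(t)$ and $\gamma:=1-2/D$. The constants $c,C>0$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on the fixed data of a statement and on $D$. They never depend on $\alpha$, $\eps$ or time.

\section{Main results}\label{sec:main}

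\subsection{Our setting}

Let $\Lambda:=\{\lambda\in\R^N:\norm{A^\top\lambda}_\infty\le1\}$. An index $i$ is \emph{tight} at $\lambda$ if $|\ip{a_i}{\lambda}|=1$. For $\lambda\in\Lambda$, the cone
\[
F(\lambda):=\{x:\ip{A^\top\lambda}{x}=\norm{x}_1\}
\]
consists of the vectors supported on the tight indices with matching signs. The following assumption is in force throughout. It holds for almost every $A$.

\begin{assumption}[General position]\label{ass:gp}
Any $N$ columns of $A$ are linearly independent, and no point of $\Lambda$ has more than $N$ tight indices.
\end{assumption}

By linear programming duality, $x$ has least $\ell^1$-norm among the solutions for the label $Ax$ exactly if it lies in some $F(\lambda)$, and $\lambda$ can be taken to be a vertex. Hence every $y$ has a unique $\ell^1$-minimizer $g(y)$. The map $g$ is linear on each of the finitely many cones $AF(\lambda)$, so it is Lipschitz.

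\subsection{A fixed instance}

Fix $y\ne0$ and let $\ga=g(y)$. The saddles visited for small $\alpha$ are computed by a recursion from \cite{BMBO,PF}.

\begin{definition}[Saddle sequence]
Put $\lambda_0=0$, $x^{(0)}=0$, $\theta_0=0$ and $r_k:=y-Ax^{(k)}$. If $r_k\ne0$, let $\theta_{k+1}$ be maximal such that
\[
\lambda_{k+1}:=\lambda_k+(\theta_{k+1}-\theta_k)r_k\in\Lambda,
\]
and let $x^{(k+1)}$ be the minimizer of $\norm{y-Ax}$ over $F(\lambda_{k+1})$. Write $I_k:=\supp x^{(k)}$.
\end{definition}

The optimality conditions for $x^{(k)}$ say that $r_k=\Pi_{I_k}y$ and that $r_k$ points into $\Lambda$ at $\lambda_k$. So $\theta_{k+1}>\theta_k$, the indices in $I_k$ stay tight along the segment, and the index that stops the segment allows a strict decrease of the residual. The recursion therefore ends, with $x^{(n)}=\ga$.

\begin{assumption}\label{ass:generic}
We have $\varrho>0$, and there are no ties: for each $k<n$, exactly one index outside $I_k$ is tight at $\lambda_{k+1}$.
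\end{assumption}

\begin{proposition}\label{prop:generic}
Fix $x_0\ne0$. Then $(A,Ax_0)$ satisfies Assumption~\ref{ass:generic} for almost every $A$. Consequently the assumption also holds for almost every pair $(A,y)$.
\end{proposition}

This covers Gaussian designs with and without noise. The proof, in Appendix~\ref{app}, has to deal with indices which leave the support and return any number of times.

Call the instance \emph{clean} if $I_{n-1}\subset S$, and \emph{spurious} otherwise. For the network \eqref{eq:dln} define
\[
T_D(\eps):=\inf\{t:\ \norm{x(t)-\ga}\le\eps\text{ for some }\alpha\in(0,\alpha_0]\}.
\]

\begin{theorem}\label{thm:fixed}
Let Assumption~\ref{ass:generic} hold and let $\alpha_0=\alpha_0(A,y,D)$ be sufficiently small. As $\eps\downarrow0$, the following hold.
\begin{enumerate}
\item \textbf{Clean case:} $T_2(\eps)\asymp\log(1/\eps)$, and $T_D(\eps)\asymp\eps^{-1+2/D}$ for $D\ge3$.
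\item \textbf{Spurious case:} $T_D(\eps)\asymp\eps^{-2+2/D}$ for all $D\ge2$.
\end{enumerate}
\end{theorem}

For almost every $y$ we have $|S|=N$. Then $S$ is the whole tight set at $\lambda_n$, and the instance is clean. Noisy labels are where \cite{MS} observe the largest benefit of depth at fixed $\alpha$. For these labels, depth two is exponentially faster as $\eps\downarrow0$.

The spurious case occurs in noiseless sparse recovery. For $\sigma\in\{-1,0,1\}^d$ with support $I$ of size at most $N$, put $\lambda^\sigma:=A_I(A_I^\top A_I)^{-1}\sigma_I$. This is the candidate certificate of Fuchs \cite{Fu}.

\begin{proposition}\label{prop:slow}
The following holds for almost every $A$. Suppose that all $s$-sparse vectors are $\ell^1$-minimizers, but $\lambda^\sigma\notin\Lambda$ for some $s$-sparse $\sigma$. Then on some support of size at most $s$, a set of signals $\ga$ of positive measure gives spurious instances.
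\end{proposition}

For Gaussian $A$, both hypotheses hold with high probability if $s\log d\ll N\ll s^2$. The first is standard \cite[Chapter 9]{FR}. For the second, fix $|I|=s$ and $j\notin I$, and take $\sigma_I=\sign(A_I^+a_j)$. Then $\ip{a_j}{\lambda^\sigma}=\norm{A_I^+a_j}_1$, which has order $s/\sqrt N$.

\subsection{Uniform bounds over the labels}

From now on the network is chosen before the label. The \emph{normalized labels} and the worst-case error of \eqref{eq:dln} are
\[
\Y(A):=\{y:\tfrac12\le\norm{g(y)}_1\le2\},\qquad
\mathcal E_D(\alpha,T):=\sup_{y\in\Y(A)}\ \min_{t\le T}\ \norm{x(t)-g(y)} .
\]

\begin{definition}
A vector $\sigma\in\{-1,0,1\}^d$ is \emph{certified} if $\sigma\in F(\lambda)$ for some $\lambda\in\Lambda$. Put
\[
\varrho^\ast:=\max_{\sigma\text{ not certified}}\ \max_{\lambda\in\Lambda}\ \min_{i\in\supp\sigma}\sigma_i\ip{a_i}{\lambda}.
\]
\end{definition}

By compactness $\varrho^\ast<1$. No $\sigma$ of full support is certified, so $\varrho^\ast>0$.

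\begin{theorem}\label{thm:uniform}
Suppose that all $2$-sparse vectors are $\ell^1$-minimizers. For all sufficiently small $\alpha$ and all $T>0$,
\[
\mathcal E_2(\alpha,T)\asymp\min\Big\{1,\ \alpha^{1-\varrho^\ast}+\frac{\log(1/\alpha)}T\Big\},\qquad
\mathcal E_D(\alpha,T)\asymp\min\Big\{1,\ \alpha+\frac{\alpha^{-\gamma}}T\Big\}\quad(D\ge3).
\]
The upper bounds hold at $t=T$ and for all $y$ with $\norm{g(y)}_1\le2$.
\end{theorem}

Optimizing over $\alpha$ gives the last row of the table. Wind, Antun and Hansen \cite{WAH} bounded the error of the limit point uniformly in $y$ by a power of $\alpha$. Theorem~\ref{thm:uniform} identifies the best such power at depth two as $1-\varrho^\ast$, and gives the exact dependence on time.

\subsection{Lower bounds for all architectures}

\begin{definition}\label{def:arch}
An \emph{architecture of curvature $L$} consists of an open convex set $\mathcal W\subset\R^p$, a point $w_0\in\mathcal W$, and a $C^2$ map $\phi\colon\mathcal W\to\R^d$ whose Jacobian is $L$-Lipschitz. The flows \eqref{eq:flow} under consideration are required to stay in $\mathcal W$. The architecture \emph{solves $(A,y)$ to accuracy $\eps$ by time $T$} if $\norm{x(t)-g(y)}\le\eps$ for some $t\le T$.

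It is \emph{commuting} if there are an open convex set $\Omega\subset\R^d$, containing the curves $z(t):=\int_0^tA^\top r$ of these flows, and a $C^1$ map $\omega\colon\Omega\to\mathcal W$ with
\[
\omega(0)=w_0,\qquad \partial_i\omega=\nabla\phi_i(\omega)\quad(i=1,\dots,d).
\]
\end{definition}

This is the integrated form of the condition in \cite{LWLA} that the vector fields $\nabla\phi_i$ commute. It covers networks in which each $x_i$ is computed from its own weights, with any depth and any smooth activations. It also allows coupling between coordinates. Rescaling the weights changes $L$ and $T$ but not their product, so we bound $LT$. The two-layer network \eqref{eq:dln} is commuting with $L=2$.

\begin{assumption}\label{ass:pair}
The matrices $A_1,A_2\in\R^{N\times d}$ are in general position, all $2$-sparse vectors are $\ell^1$-minimizers for both, and $\row(A_1)\cap\row(A_2)=\{0\}$.
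\end{assumption}

Two independent Gaussian matrices with $\log d\ll N\le d/2$ satisfy this with high probability.

\begin{theorem}\label{thm:all}
Under Assumption~\ref{ass:pair} there are $c,\eps_0>0$, depending only on $A_1$ and $A_2$, such that the following hold for all $\eps\le\eps_0$ and every architecture of curvature $L$.
\begin{enumerate}
\item \textbf{Commuting architectures:} If it is commuting and solves $(A_i,y)$ to accuracy $\eps$ by time $T$ for $i=1,2$ and all $y\in\Y(A_i)$, then
\[
LT\ge c\,\eps^{-1}\log(1/\eps).
\]
\item \textbf{Arbitrary architectures:} If $\phi(w_0)=0$ and it solves $(A_i,y)$ to accuracy $\eps$ by time $T$ for $i=1,2$ and all $y$ with $\norm{g(y)}_1\le2$, then $LT\ge c\,\eps^{-1}$.
\end{enumerate}
\end{theorem}

The number of weights is unrestricted, and the architecture may be designed with knowledge of $A_1$, $A_2$ and $\eps$. The proof uses only $2$-sparse signals. By Theorem~\ref{thm:uniform}, the two-layer network attains the first bound up to a constant and the second up to a logarithm. The next result shows that commutativity cannot be removed from the first part, nor small labels from the second.

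\begin{proposition}\label{prop:fast}
Under Assumption~\ref{ass:pair}, for every small $\eps$ there is an architecture with $\phi(w_0)=0$ which solves $(A_i,y)$ to accuracy $\eps$ by time $O(\log^2(1/\eps))$ for $i=1,2$ and all $y\in\Y(A_i)$. Its number of weights, its Jacobian and its curvature are bounded independently of $\eps$.
\end{proposition}

\section{Related work}\label{sec:related}

The error of the limit point is studied in \cite{Woo,CMR,WAH,MS}. In \cite{WAH} it is also shown that $x(t)$ converges exponentially, at a rate depending on $\alpha$. Upper bounds on the number of iterations are known under restricted isometry or incoherence conditions, at depth two \cite{VKR} and at larger depth \cite{LNHW}. For Gaussian designs these conditions require at least of order $s^2$ measurements. Theorem~\ref{thm:fixed} and Proposition~\ref{prop:slow} show that logarithmic training time can fail below this size. Nishiyama and Imaizumi \cite{NI} derive a trade-off between generalization and convergence speed at depth two from dynamical mean-field theory. Lower bounds for particular methods are known in overparameterized matrix sensing \cite{XDD} and in optimization over measures \cite{Ch}. We know of no earlier lower bound on the time for implicit $\ell^1$-regularization that holds across architectures.

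The saddle sequence is the inverse scale space method of \cite{BMBO}. Pesme and Flammarion \cite{PF} proved that two-layer networks follow it as $\alpha\downarrow0$. Zhao et al.\ \cite{Zh} treat deep networks, taking uniqueness of the entering index as a hypothesis. Lemma~\ref{lem:saddle} is a version of these results. That small coefficients make Bregman iterations stagnate was observed in \cite{OMDY}.

We borrow several ideas. The test vector in Section~\ref{sec:fixedlower} is from \cite{MS}, and the mirror flow form of commuting parameterizations is from \cite{LWLA}. Inequality \eqref{eq:qsc} is the generalized self-concordance condition of Bach \cite{Ba}. The second part of Theorem~\ref{thm:all} rests on lazy training estimates of the kind found in \cite{COB,BL}. The idea of programming a computation into training appears, in a different model, in \cite{AS}.

\section{Proofs}\label{section:Proofs}\label{sec:proofs}

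\subsection{Proof ideas}

For a commuting architecture, $\lambda(t):=\int_0^tr$ follows the gradient flow of a convex function. It is therefore $t$-Lipschitz as a function of the label. The dual certificate of $\ell^1$-minimization, in contrast, jumps when a coefficient changes sign. Suppose that the network represents the certificate at scale $R$. To separate two signals at distance of order $\eps$, it then needs time of order $R/\eps$.

The scale $R$ is $\log(1/\alpha)$ at depth two and $\alpha^{-\gamma}$ at larger depth, so depth reduces the bias by making $R$ large. For a general commuting architecture, bounded curvature forces $R\gtrsim\log(1/\eps)/L$.

\subsection{Some preliminaries}

For a commuting architecture, $w(t)$ and $\omega(z(t))$ solve the same equation $\dot w=D\phi(w)^\top A^\top r(t)$, so they agree. The map $h:=\phi\circ\omega$ has Jacobian $H=D\phi\,D\phi^\top\succeq0$. Hence $h=\nabla\Psi$ for a convex function $\Psi$ on $\Omega$, and
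\[
x=h(z),\qquad z=A^\top\lambda,\qquad\dot\lambda=r=-\nabla f(\lambda),\qquad f(\lambda):=\Psi(A^\top\lambda)-\ip y\lambda .
\]
The norm $\norm{r(t)}$ is nonincreasing by \eqref{eq:flow}. We use two standard facts about convex gradient flows.

\begin{lemma}\label{lem:dual}
\begin{enumerate}
\item[(i)] For $s\le t$ we have $(t-s)\norm{r(t)}\le\norm{\lambda(t)-\lambda(s)}$.
\item[(ii)] Let $\tilde\lambda,\tilde r$ belong to a second label $\tilde y$. For $t,\tilde t\le T$,
\[
\norm{\lambda(t)-\tilde\lambda(\tilde t)}\le T\big(\norm{y-\tilde y}+\norm{r(t)}+\norm{\tilde r(\tilde t)}\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $\tau\le t$, convexity gives
\[
(t-\tau)\norm{r(t)}^2\le f(\lambda(\tau))-f(\lambda(t))\le-\tfrac12\tfrac{d}{d\tau}\norm{\lambda(\tau)-\lambda(t)}^2 .
\]
Integration over $[s,t]$ proves (i). For (ii), let $t\le\tilde t$. Since $h$ is monotone, $\frac12\frac d{d\tau}\norm{\lambda-\tilde\lambda}^2\le\ip{\lambda-\tilde\lambda}{y-\tilde y}$. Thus $\norm{\lambda(\tilde t)-\tilde\lambda(\tilde t)}\le T\norm{y-\tilde y}$. Finally, $\norm{\lambda(\tilde t)-\lambda(t)}\le T\norm{r(t)}$.
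\end{proof}

For the network \eqref{eq:dln}, $h$ acts entrywise. Solving $\frac{du}{dz}=Du^{D-1}$ and $\frac{dv}{dz}=-Dv^{D-1}$ gives
\begin{align*}
h(z)&=2\alpha\sinh(4z), & R&:=\tfrac14\log(1/\alpha) &&(D=2),\\
h(z)&=\alpha\big[(1-z/R)^{-1/\gamma}-(1+z/R)^{-1/\gamma}\big], & R&:=\frac{\alpha^{-\gamma}}{D(D-2)} &&(D\ge3).
\end{align*}
This function is odd and increasing, and it is convex for $z\ge0$. Since $h'=D^2(u^{2D-2}+v^{2D-2})$ and $\max(u,v)^D\asymp|h|+\alpha$, we have
\begin{equation}\label{eq:mobility}
h'\asymp(|h|+\alpha)^{1+\gamma}.
\end{equation}
For fixed $s>0$ and $\zeta\in(0,1)$, the formulas show that, as $\alpha\downarrow0$,
\begin{equation}\label{eq:link}
h^{-1}(s)=R+O(1),\qquad h(\zeta R+O(1))\asymp\begin{cases}\alpha^{1-\zeta},&D=2,\\ \alpha,&D\ge3.\end{cases}
\end{equation}
Put $b:=h(\varrho^\ast R)$. Theorem~\ref{thm:uniform} then claims that $\mathcal E_D\asymp\min\{1,b+R/T\}$.

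\begin{lemma}\label{lem:apost}
\begin{enumerate}
\item[(i)] If $\sign\xi=\sign z$ for some $z\in\row(A)$, then $\norm\xi\le C\norm{A\xi}$.
\item[(ii)] For the network \eqref{eq:dln} with small $\alpha$, uniformly over bounded sets of labels,
\[
\norm{x(t)}\lesssim1,\qquad\norm{r(t)}\lesssim R/t,\qquad\norm{x(t)-g(y)}\lesssim\norm{r(t)}+b .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) On the closure of the cone $\{\sign\xi=\sign z\}$ we have $\ip z\xi>0$ unless $\xi=0$. So this closed cone meets $\ker A$ only in $0$, and there are finitely many such cones.

(ii) By (i), $\norm{x}\le C\norm{Ax}\le2C\norm y$. Hence $\norm z_\infty\le R'$ for some $R'=R+O(1)$. This gives $\norm\lambda\lesssim R$, and Lemma~\ref{lem:dual}(i) bounds the residual. Now obtain $\bar x$ from $x$ by setting to zero all entries with $|z_i|\le\varrho^\ast R'$. Then $\norm{x-\bar x}\lesssim b$. Since $\lambda/R'\in\Lambda$, the definition of $\varrho^\ast$ shows that $\sign\bar x$ is certified. Therefore $\bar x=g(A\bar x)$, and the last bound follows because $g$ is Lipschitz.
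\end{proof}

\subsection{Proof of Theorem~\ref{thm:uniform}}

The upper bound is Lemma~\ref{lem:apost}(ii). For the lower bound write $\mathcal E=\mathcal E_D(\alpha,T)$.

We first show $\mathcal E\gtrsim b$. Let $\sigma$ and $\bar\lambda$ attain $\varrho^\ast$. By continuity and Lemma~\ref{lem:apost}(i), there is $R''>0$ such that $\tilde x:=h(R''A^\top\bar\lambda)$ and $y:=A\tilde x$ satisfy $\norm{g(y)}_1=1$. Then $h(R'')\ge\norm{\tilde x}_\infty\ge1/d$, so $R''\ge R-O(1)$. As $\sigma$ is not certified, some $i\in\supp\sigma$ has $\sigma_ig(y)_i\le0$. Hence
\[
\norm{\tilde x-g(y)}\ge h(\varrho^\ast R'')\gtrsim b .
\]
The flow for this label cannot do much better at any time. Indeed, $x(t)-\tilde x$ has the signs of $A^\top(\lambda(t)-R''\bar\lambda)$, so Lemma~\ref{lem:apost}(i) gives $\norm{x(t)-\tilde x}\lesssim\norm{r(t)}\lesssim\norm{x(t)-g(y)}$. The triangle inequality yields $\mathcal E\gtrsim b$.

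By concavity of $h^{-1}$ it follows that $h^{-1}(\mathcal E)\gtrsim R$. Suppose that $\mathcal E\le1/2$, and consider the two signals $e_1\pm2\mathcal Ee_2$. At their stopping times we have $\pm x_2\ge\mathcal E$, that is, $\pm z_2\ge h^{-1}(\mathcal E)$. Both residuals and the difference of the labels are $O(\mathcal E)$. Lemma~\ref{lem:dual}(ii) now gives $R\lesssim T\mathcal E$. \qed

\subsection{Proof of Theorem~\ref{thm:all}}

In this subsection all constants depend only on $A_1$ and $A_2$.

\subsubsection{Commuting architectures}

For a $2$-sparse signal $g$ with $\frac12\le\norm g_1\le2$, run the flow for $(A_i,A_ig)$ and stop at a time $t\le T$ at which the error is at most $\eps$. Let $z^i(g)\in\row(A_i)$ be the value of $z$ at that time. Then $\norm{h(z^i(g))-g}\le\eps$, and Lemma~\ref{lem:dual}(ii) gives
\begin{equation}\label{eq:lip}
\norm{z^1(g)-z^1(g')}\le CT(\norm{g-g'}+\eps).
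\end{equation}
Let $Z$ be the maximum of $\norm{z^i(g)}$ over $i\in\{1,2\}$ and $g\in\{\pm e_1,\dots,\pm e_d\}$. Fix a signal $g$ which attains it, and put $\Delta:=z^1(g)-z^2(g)$. The two row spaces meet only in $0$, so
\begin{equation}\label{eq:angle}
Z\le C\norm\Delta .
\end{equation}

\noindent\textbf{Step 1 (Upper bound on $Z$):}
Choose $k$ with $|\Delta_k|\ge\norm\Delta/\sqrt d$, and let $g':=g-4\sqrt d\,\eps\sign(\Delta_k)e_k$. By \eqref{eq:lip}, $z^1(g')-z^2(g)=\Delta+O(T\eps)$. The vector $h(z^1(g'))-h(z^2(g))$ is within $2\eps$ of $g'-g$. Monotonicity of $h$ gives
\[
0\le\ip{z^1(g')-z^2(g)}{h(z^1(g'))-h(z^2(g))}\le-4\eps\norm\Delta+2\eps\norm\Delta+CT\eps^2 .
\]
With \eqref{eq:angle} we obtain $Z\le CT\eps$.

\medskip\noindent\textbf{Step 2 (The matrix $H$ varies slowly):}
Write $J=D\phi(\omega(z))$ and $Q_u(v,v'):=\ip u{D^2\phi[J^\top v,J^\top v']}$. Since $D\omega=J^\top$, differentiation of $\ip u{Hv}=\ip{J^\top u}{J^\top v}$ gives
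\[
\partial_u\ip v{Hv}=2Q_v(u,v),\qquad\partial_v\ip u{Hv}=Q_u(v,v)+Q_v(u,v).
\]
Both left-hand sides equal $D^3\Psi[u,v,v]$. Therefore $Q_v(u,v)=Q_u(v,v)$, and
\begin{equation}\label{eq:qsc}
|\partial_u\ip v{Hv}|=2|Q_u(v,v)|\le2L\norm u\,\ip v{Hv}.
\end{equation}
Let $\Omega_Z:=\{z\in\Omega:\norm z\le Z\}$. Integrating along segments shows that $H(z)\succeq e^{-4LZ}H(z')$ for all $z,z'\in\Omega_Z$.

\medskip\noindent\textbf{Step 3 (Lower bound on $Z$):}
Let $u$ be a unit vector and choose $j$ with $|u_j|\ge d^{-1/2}$. Put $v:=z^1(e_j)-z^1(-e_j)$, and let $\bar H$ be the average of $H$ over the segment between these two points. Then $\norm{\bar Hv-2e_j}\le2\eps$ and $\norm v\le2Z$. For small $\eps$, the Cauchy--Schwarz inequality gives
\[
d^{-1}\le\ip u{\bar Hv}^2\le\ip u{\bar Hu}\ip v{\bar Hv}\le6Z\ip u{\bar Hu}.
\]
Since $u$ was arbitrary, Step 2 shows that $H\succeq e^{-4LZ}(6dZ)^{-1}I$ on all of $\Omega_Z$. On the segment from $z^2(g)$ to $z^1(g)$, this and \eqref{eq:angle} yield
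\[
2\eps\ge\norm{h(z^1(g))-h(z^2(g))}\ge\frac{e^{-4LZ}\norm\Delta}{6dZ}\ge c\,e^{-4LZ}.
\]
Hence $4LZ\ge\log(c/(2\eps))$. Together with Step 1 this proves the claim. \qed

\subsubsection{Arbitrary architectures}

Let $K$ be a large constant, put $\delta:=K\eps\le1$, and suppose that $LT\delta\le1/K$. We derive a contradiction, which proves $LT\ge K^{-2}\eps^{-1}$. The constants below do not depend on $K$.

Let $J:=D\phi(w_0)$. Let $\sigma^2$ be the smallest eigenvalue of $JJ^\top$, with unit eigenvector $u$. Fix $A\in\{A_1,A_2\}$ and run the flow for the signal $\delta e_j$. Since $\int\norm{\dot w}^2$ is at most the initial loss, we have $\norm{w(t)-w_0}\le C\sqrt T\delta$ for $t\le T$. Let $\Delta_j$ be the value of $w-w_0$ at the stopping time. Taylor's formula gives
\begin{equation}\label{eq:lazy}
J\Delta_j=\delta e_j+O(\eps+LT\delta^2)=\delta\big(e_j+O(1/K)\big).
\end{equation}
For an index with $|u_j|\ge d^{-1/2}$, this implies $\sigma\norm{\Delta_j}\ge c\delta$. Thus $\sigma\ge c/\sqrt T$. For every $j$ and $t\le T$ it follows that
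\[
\norm{D\phi(w(t))-J}\le CL\sqrt T\delta\le C\sigma/K .
\]
So the $N$ singular values of $AD\phi(w(t))$ are at least $c\sigma$. Consequently $\norm{r(t)}\le C\delta e^{-c\sigma^2t}$ and $\int_0^T\norm r\le C\delta/\sigma^2$.

Integrating $\dot w=D\phi^\top A^\top r$, we see that $\Delta_j$ is within $C\delta/(K\sigma)$ of $\row(AJ)$. That is,
\[
\Delta_j=(AJ)^+AJ\Delta_j+O\big(\delta/(K\sigma)\big).
\]
Take the inner product with $J^\top u$, which has norm $\sigma$. The vector $\ell:=((AJ)^+)^\top J^\top u$ has norm at most $C$ and does not depend on $j$. By \eqref{eq:lazy}, $u_j=\ip\ell{a_j}+O(1/K)$ for all $j$. Hence the unit vector $u$ is within $O(1/K)$ of both $\row(A_1)$ and $\row(A_2)$. This is impossible for large $K$. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}

Put $\theta_{n+1}:=\infty$. For $\theta\in[\theta_k,\theta_{k+1})$ let $\lambda^\ast(\theta):=\lambda_k+(\theta-\theta_k)r_k$ and $x^\ast(\theta):=x^{(k)}$.

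\begin{lemma}\label{lem:saddle}
As $\alpha\downarrow0$, the curve $\bar\lambda(\theta):=\lambda(R\theta)/R$ converges to $\lambda^\ast$ locally uniformly. If $t/R\to\theta$, every limit point of $x(t)$ lies in $F(\lambda^\ast(\theta))$. If in addition $\theta\in(\theta_k,\theta_{k+1})$, then $x(t)\to x^{(k)}$.
\end{lemma}

\begin{proof}
The trajectory is bounded. By \eqref{eq:link}, uniformly in time,
\[
\norm{A^\top\bar\lambda}_\infty\le1+o(1),\qquad\ip{A^\top\bar\lambda}x\ge\norm x_1-o(1).
\]
The pair $(\lambda^\ast,x^\ast)$ satisfies these relations without error terms. Hence
\[
\tfrac12\tfrac d{d\theta}\norm{\bar\lambda-\lambda^\ast}^2=\ip{A^\top(\bar\lambda-\lambda^\ast)}{x^\ast-x}\le o(1),
\]
and the first two claims follow. If $\theta\in(\theta_k,\theta_{k+1})$, Lemma~\ref{lem:dual}(i) with $s=R\theta_k$ gives $\limsup\norm{r(t)}\le\norm{r_k}$. Moreover $F(\lambda^\ast(\theta))\subset F(\lambda_k)$, and $x^{(k)}$ is the unique minimizer of the residual on this cone.
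\end{proof}

Let $\xi:=A_S(x_S-\ga_S)$, so that $r=-\xi-A_{S^c}x_{S^c}$ and $\dot\xi=A_S\operatorname{diag}(h'(z_S))A_S^\top r$. While $\norm{x-\ga}\le\frac12\min_{i\in S}|\ga_i|$, we have $h'(z_i)\asymp1$ on $S$, and therefore, for almost every such time,
\begin{equation}\label{eq:contract}
\tfrac d{dt}\norm\xi\le-c\norm\xi+C\norm{x_{S^c}}.
\end{equation}

\subsubsection{Proof of the upper bounds}

In the clean case, the index that becomes tight at $\lambda_n$ belongs to $S$, because the residual decreases in the last step. So the tight set at $\lambda_n$ equals $S$. By Lemma~\ref{lem:saddle} there is $\zeta\in(0,1)$ such that, for small $\alpha$, both $\norm{z_{S^c}}_\infty\le\zeta R$ and \eqref{eq:contract} hold for $\theta_n+1\le t/R\le\theta_n+2$. At the end of this interval the error is $O(e^{-cR}+h(\zeta R))$. This is at most a positive power of $\alpha$ for $D=2$, and it is $O(\alpha)$ for $D\ge3$. The time used is $O(R)$, which gives the claimed bounds.

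In the spurious case with $D\ge3$, apply Lemma~\ref{lem:apost}(ii) with $\alpha\asymp\eps$ and $t\asymp R/\eps$.

For $D=2$ we must remove a logarithm. Let $I:=\{i:|x_i|\ge\norm r\}$, so that $\norm{y-A_Ix_I}\le C\norm r$. There are finitely many sets $I$. Once $\norm r$ is below a constant, which happens by time $O(R)$, this forces $y\in\operatorname{range}A_I$. Then there is a solution $\bar x$ supported in $I$ with $\norm{\bar x_I-x_I}\le C\norm r$. By Cauchy--Schwarz,
\[
\norm r^4=\ip{A^\top r}{\bar x-x}^2\le\sum_i|x_i|(A^\top r)_i^2\sum_{x_i\ne0}\frac{(\bar x_i-x_i)^2}{|x_i|}\le C\norm r\sum_i|x_i|(A^\top r)_i^2 .
\]
With \eqref{eq:mobility} we get $\frac12\frac d{dt}\norm r^2=-\sum_ih'(z_i)(A^\top r)_i^2\le-c\norm r^3$. So $\norm r\le\eps$ by time $O(R+1/\eps)$. Choose $\alpha$ with $b\asymp\eps$ and apply Lemma~\ref{lem:apost}(ii). \qed

\subsubsection{Proof of the lower bounds}\label{sec:fixedlower}

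Suppose that $\norm{x(t)-\ga}\le\eps$ for some $\alpha\le\alpha_0$ and small $\eps$. By \eqref{eq:link}, $z_i=R\sign(\ga_i)+O(1)$ on $S$. Let $m\in\ker A$ attain $\varrho$. The identity $\ip zm=0$ gives $\norm{z_{S^c}}_\infty\ge\varrho R-O(1)$. By \eqref{eq:link} again,
\begin{equation}\label{eq:alpha}
\alpha\lesssim\eps .
\end{equation}
Since $t\norm y\ge\norm{\lambda(t)}\gtrsim R$, the lower bounds in the clean case follow. Now let the instance be spurious, and fix $j\in I_{n-1}\setminus S$.

\medskip\noindent\textbf{Step 1 (The index $j$ survives the last transition):}
Let $\eta:=\frac12\min_{i\in I_{n-1}}|x_i^{(n-1)}|$. Let $t_1$ be the first time after $R(\theta_{n-1}+\theta_n)/2$ at which $\norm{x-x^{(n-1)}}=\eta$. By Lemma~\ref{lem:saddle}, $t_1/R\to\theta_n$, and the limit points of $x(t_1)$ lie in the compact set
\[
\{x\in F(\lambda_n):\ \norm{x-x^{(n-1)}}=\eta,\ \norm{y-Ax}\le\norm{r_{n-1}}\}.
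\]
On this set the coordinates in $I_{n-1}$ do not vanish. Neither does the single remaining tight coordinate, because $x^{(n-1)}$ is the unique least squares solution on $I_{n-1}$. So for small $\alpha$, the entries of $x(t_1)$ on $S\cup\{j\}$ are bounded away from zero, and on $S$ they have the signs of $\ga$.

Consider the Bregman divergence
\[
B(x):=\sum_i\int_{x_i}^{\ga_i}\frac{\ga_i-s}{h'(h^{-1}(s))}\,ds\ \ge0,\qquad\text{which satisfies}\qquad\tfrac d{dt}B(x(t))=-\norm r^2 .
\]
By \eqref{eq:mobility}, $B(x(t_1))\le C$. Indeed, for $i\in S$ the interval of integration stays away from zero, and for $i\notin S$ the integrand is $O(|s|^{-\gamma})$ with $\gamma<1$. Hence $\norm{r(t_1+s)}^2\le C/s$. By Lemma~\ref{lem:apost}(ii), there is a constant $s_0$ such that \eqref{eq:contract} holds at all times after $t_2:=t_1+s_0$.

Since $|\dot x_j|\le C(|x_j|+\alpha)$, we still have $|x_j(t_2)|\ge c$. Lemma~\ref{lem:apost}(ii) then gives $\norm{r(t_2)}\ge c$. The residual is nonincreasing, so $t>t_2$.

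\medskip\noindent\textbf{Step 2 (Slow decay):}
Let $q:=\norm{x_{S^c}}_\infty+\alpha$. By \eqref{eq:mobility}, $\dot q\ge-Cq^{1+\gamma}(\norm\xi+q)$ almost everywhere. With a large constant $K$, put
\[
V:=\log(1/q)+K\norm\xi\quad(D=2),\qquad V:=q^{-\gamma}+K\norm\xi\quad(D\ge3).
\]
Then $V(t_2)\le C$, and \eqref{eq:contract} gives $\dot V\le Cq$ after $t_2$. Both $q$ and $\xi$ are bounded, so $q\asymp e^{-V}$ for $D=2$ and $q\asymp V^{-1/\gamma}$ for $D\ge3$. Hence $e^V$, respectively $V^{1+1/\gamma}$, grows at most linearly. In both cases $q(t)\gtrsim(1+t)^{-1/(1+\gamma)}$. By \eqref{eq:alpha} we have $q(t)\lesssim\eps$, and therefore $t\gtrsim\eps^{-1-\gamma}$. \qed

\section{Sharpness of the bounds}\label{sec:sharp}

\subsection{Spurious instances (Proof of Proposition~\ref{prop:slow})}

For almost every $A$, no index outside $\supp\sigma$ is tight at $\lambda^\sigma$, for any $\sigma$. Take $\sigma$ as in the hypothesis, label its support $1,2,\dots$, and let $\lambda^{[k]}$ be the candidate certificate of its first $k$ entries. Let $l$ be the first index with $\lambda^{[l]}\notin\Lambda$. Consider the signals
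\[
\ga=\sum_{i\le l}\sigma_ic_i\delta^ie_i,\qquad c_i\in[1,2],
\]
for small $\delta>0$. By Proposition~\ref{prop:generic} and Fubini's theorem, we may assume that almost all of them satisfy Assumption~\ref{ass:generic}.

We claim that for $k<l$ we have $I_k=\{1,\dots,k\}$ and $\lambda_k\to\lambda^{[k]}$ as $\delta\downarrow0$, uniformly in the $c_i$. This is trivial for $k=0$. If it holds for $k$, the direction of $r_k$ tends to that of $\sigma_{k+1}\Pi_{I_k}a_{k+1}$, which is the direction of $\lambda^{[k+1]}-\lambda^{[k]}$. If $k+1<l$, the only new tight index on this segment is $k+1$, at its end. The least squares solution on $\{1,\dots,k+1\}$ is within $O(\delta^{k+2})$ of $\ga$, so it has the correct signs. This proves the claim.

For $k=l-1$ the segment leaves $\Lambda$ before the index $l$ becomes tight. Hence $x^{(l)}\ne\ga$, and $0<\norm{r_{n-1}}<\norm{r_{l-1}}$. For small $\delta$, the set $I_{l-1}$ has the smallest least squares residual among the proper subsets of $S$. So $I_{n-1}\not\subset S$. \qed

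\subsection{A fast non-commuting architecture (Proof of Proposition~\ref{prop:fast})}

The architecture fits the label slowly. While the residual is large, it drives unstable units which amplify the signs of certain linear functions of $y$. A readout with values in $\ker A$ then selects the correct linear piece of $g$. It suffices to reach accuracy $O(\eps)$.

\medskip\noindent\textbf{Step 1 (The readout):}
Fix $A=A_i$. Let $n_1,\dots,n_K$ be unit normals of the hyperplanes spanned by $N-1$ columns. For $\tau\in\{\pm1\}^K$, the cone $C_\tau:=\{y:\tau_k\ip{n_k}y\ge0\text{ for all }k\}$ is a closed face of this hyperplane arrangement. It therefore lies in $AF(\lambda)$ for some vertex $\lambda$. So there is a right inverse $M_\tau$ of $A$ with $g(y)=M_\tau y$ on $C_\tau$. For $\beta\in[-1,1]^K$ define the convex combination
\[
P(\beta):=\sum_\tau M_\tau\prod_k\frac{1+\tau_k\beta_k}2,\qquad\text{so that } AP(\beta)=I .
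\]
Let $y\in\Y(A)$ and suppose that
\begin{equation}\label{eq:latch}
|\beta_k-\sign\ip{n_k}y|\le2\eps\qquad\text{whenever }|\ip{n_k}y|\ge\eps .
\end{equation}
Then weight $1-O(\eps)$ falls on those $\tau$ with $\tau_k\ip{n_k}y\ge-\eps$ for all $k$. By Hoffman's bound \cite{Ho}, the distance to a polyhedral cone is at most a constant times the largest violation of its inequalities. So $y$ is within $O(\eps)$ of each such $C_\tau$. As $g$ is Lipschitz, $P(\beta)y=g(y)+O(\eps)$.

\medskip\noindent\textbf{Step 2 (The architecture):}
Let $\kappa:=\eps^2$ and $M:=C_0\log(1/\eps)$, with $C_0$ large. The block for $A_i$ has weights $(u,\psi)\in\R^N\times\R^K$, initialized at zero. Put $v:=u/\sqrt M$, $\beta_k:=\sin\psi_k$, and
\[
\mu:=1+\frac1K\sum_k\Big(\frac{\beta_k^2}2+\kappa\beta_k\ip{n_k}v\Big),\qquad f:=\mu v .
\]
The rows of $A_1$ and $A_2$ are jointly independent, so there are matrices $B_1,B_2$ with $A_iB_i=I$ and $A_1B_2=A_2B_1=0$. Let $\chi$ be a smooth function which vanishes near $0$ and equals one near $\Y(A_i)$. The output of the block is
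\[
\phi^{(i)}:=B_if+\chi(f)\big(P(\beta)-B_i\big)f .
\]
Set $\phi:=\phi^{(1)}+\phi^{(2)}$, with separate weights for the two blocks. Let $\mathcal W$ be the set on which $\norm v$ is below a large constant in both blocks. There the first two derivatives of $\phi$ are bounded independently of $\eps$.

Suppose that we train on $A_1$. Since $A_1\phi^{(2)}$ vanishes near the initialization, the second block stays at zero. Since $A_1\phi^{(1)}=f$, the first block follows the gradient flow of $\frac12\norm{y-f}^2$. The case of $A_2$ is symmetric.

\medskip\noindent\textbf{Step 3 (The dynamics):}
The loss decreases, so $\norm f\le2\norm y$. By continuity, $\norm v\le3\norm y$ and $1-C\kappa\le\mu\le\frac32+C\kappa$ at all times. With $r=y-\mu v$, the flow satisfies
\begin{gather*}
M\dot v=\mu r+O(\kappa\norm v),\qquad
K\dot\beta_k=\ip vr(1-\beta_k^2)\big(\beta_k+\kappa\ip{n_k}v\big),\\
\dot r=-\Big(\frac{\mu^2}MI+\norm{\nabla_\psi\mu}^2vv^\top+O(\kappa/M)\Big)r .
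\end{gather*}
The last equation gives $\norm{r(T)}\le\eps\norm y$ for $T:=2M\log(1/\eps)$. It remains to check \eqref{eq:latch} at time $T$.

Write $v=\nu y/\norm y+v^\perp$ with $v^\perp\perp y$. For $t>0$ we have $\norm r<\norm y$, so $\nu>0$. From $M\dot v^\perp=-\mu^2v^\perp+O(\kappa\norm v)$ we get $\norm{v^\perp}\le C\kappa$. Until $\nu$ reaches $\norm y/2$, we have $\dot\nu\asymp1/M$. During this phase Gronwall's inequality gives the sharper bound $\norm{v^\perp}\le C\kappa\nu$, and $\ip vr\ge c\nu$.

By symmetry, consider an index with $\ip{n_k}y\ge\eps$. During this phase $\ip{n_k}v\ge c\eps\nu$, so $\beta_k$ increases from zero. While $\nu$ runs from $\norm y/4$ to $\norm y/2$, which takes time at least $cM$, we have
\[
\dot\beta_k\ge c(1-\beta_k^2)(\beta_k+\eps^3).
\]
For large $C_0$ the phase therefore ends with $\beta_k\ge1-\eps$.

The component $r_\parallel$ of $r$ along $y$ starts positive and satisfies $\dot r_\parallel=-a(t)r_\parallel+O(\kappa)$ with $a\ge0$. Hence $r_\parallel\ge-C\kappa T$ and $\ip vr\ge-C\kappa T$ on $[0,T]$. So after the first phase, $\beta_k$ decreases by at most $C\kappa T^2\le\eps$. This proves \eqref{eq:latch}, and $x(T)=P(\beta)f=g(y)+O(\eps)$. \qed

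\section{Discussions}\label{sec:disc}

The better dependence on $\alpha$ in Theorem~\ref{thm:MS} does not make deep networks faster, and no commuting architecture of bounded curvature improves on the worst-case time of two layers by more than a constant. These statements are asymptotic in $\eps$, with constants that depend on the data. They do not exclude an advantage of depth at moderate accuracy. Three questions remain open.

\begin{enumerate}
\item \textit{The remaining logarithm.} For non-commuting architectures and all labels with $\norm{g(y)}_1\le2$, the optimal time lies between $\eps^{-1}$ and $\eps^{-1}\log(1/\eps)$. We do not know its exact order.
\item \textit{Natural fast architectures.} The construction in Proposition~\ref{prop:fast} is tailored to the matrices and may be very large. Is there a simple smooth architecture, independent of $A$, with a comparable training time?
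\item \textit{Growing step sizes.} All our results concern gradient flow. Long adaptive steps can accelerate convergence to degenerate minima \cite{DDJ}. Can they do so here while preserving the $\ell^1$-bias?
\end{enumerate}

\begin{thebibliography}{OMDY10}\small
\bibitem[AS20]{AS} E. Abbe and C. Sandon. On the universality of deep learning. NeurIPS, 2020.
\bibitem[Bac10]{Ba} F. Bach. Self-concordant analysis for logistic regression. Electron. J. Stat. 4, 2010.
\bibitem[BL23]{BL} E. Boix-Adser\`a and E. Littwin. Tight conditions for when the NTK approximation is valid. TMLR, 2023.
\bibitem[BMBO13]{BMBO} M. Burger, M. M\"oller, M. Benning, and S. Osher. An adaptive inverse scale space method for compressed sensing. Math. Comp. 82, 2013.
\bibitem[Chi22]{Ch} L. Chizat. Convergence rates of gradient methods for convex optimization in the space of measures. Open J. Math. Optim. 3, 2022.
\bibitem[COB19]{COB} L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.
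\bibitem[CMR23]{CMR} H.-H. Chou, J. Maly, and H. Rauhut. More is less: inducing sparsity via overparameterization. Inf. Inference 12, 2023.
\bibitem[DDJ24]{DDJ} D. Davis, D. Drusvyatskiy, and L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. Preprint, 2024.
\bibitem[FR13]{FR} S. Foucart and H. Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem[Fuc04]{Fu} J.-J. Fuchs. On sparse representations in arbitrary redundant bases. IEEE Trans. Inform. Theory 50, 2004.
\bibitem[Hof52]{Ho} A. J. Hoffman. On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards 49, 1952.
\bibitem[LNHW21]{LNHW} J. Li, T. Nguyen, C. Hegde, and R. K. W. Wong. Implicit sparse regularization: the impact of depth and early stopping. NeurIPS, 2021.
\bibitem[LWLA22]{LWLA} Z. Li, T. Wang, J. D. Lee, and S. Arora. Implicit bias of gradient descent on reparametrized models: on equivalence to mirror descent. NeurIPS, 2022.
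\bibitem[MS25]{MS} H. Matt and D. St\"oger. Linear regression with overparameterized linear neural networks: tight upper and lower bounds for implicit $\ell^1$-regularization. arXiv:2506.01143, 2025.
\bibitem[NI25]{NI} S. Nishiyama and M. Imaizumi. Precise dynamics of diagonal linear networks: a unifying analysis by dynamical mean-field theory. arXiv:2510.01930, 2025.
\bibitem[OMDY10]{OMDY} S. Osher, Y. Mao, B. Dong, and W. Yin. Fast linearized Bregman iteration for compressive sensing and sparse denoising. Commun. Math. Sci. 8, 2010.
\bibitem[PF23]{PF} S. Pesme and N. Flammarion. Saddle-to-saddle dynamics in diagonal linear networks. NeurIPS, 2023.
\bibitem[VKR19]{VKR} T. Va\v{s}kevi\v{c}ius, V. Kanade, and P. Rebeschini. Implicit regularization for optimal sparse recovery. NeurIPS, 2019.
\bibitem[WAH23]{WAH} J. S. Wind, V. Antun, and A. C. Hansen. Implicit regularization in AI meets generalized hardness of approximation in optimization -- sharp results for diagonal linear networks. arXiv:2307.07410, 2023.
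\bibitem[Woo+20]{Woo} B. Woodworth et al. Kernel and rich regimes in overparametrized models. COLT, 2020.
\bibitem[XDD24]{XDD} N. Xiong, L. Ding, and S. S. Du. How over-parameterization slows down gradient descent in matrix sensing: the curses of symmetry and initialization. ICLR, 2024.
\bibitem[Zha+26]{Zh} J. Zhao, J. Wang, J. Yang, Z. Bai, and Y. Zhang. Gradient flow dynamics and implicit bias of diagonal linear networks under infinitesimal initialization. arXiv:2607.12332, 2026.
\end{thebibliography}

\appendix
\section{Generic data have no ties (Proof of Proposition~\ref{prop:generic})}\label{app}

The second claim follows from the first by Fubini's theorem, since $x_0\mapsto Ax_0$ is surjective. If $\varrho=0$, then $\row(A)$ contains the vector $\sign\ga\in\{-1,0,1\}^d\setminus\{0\}$, which happens only for a null set of matrices. It remains to exclude ties.

\medskip\noindent\textbf{Step 1 (Reduction to a rational function):}
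Suppose that the first tie occurs at $\lambda_{k+1}$. For $l\le k$, let $j_l$ be an index that stops the $l$-th segment. Let $\Sigma_l$ be the system of equations $\ip{a_i}\lambda=\pm1$, $i\in I_l\cup\{j_l\}$, which $\lambda_{l+1}$ satisfies. The tie is a further index $j\notin I_k\cup\{j_k\}$ that is tight at $\lambda_{k+1}$. We have
\begin{equation}\label{eq:nest}
\Sigma_l\not\subset\Sigma_{l'}\qquad\text{for }l'<l .
\end{equation}
Indeed, the cone of vectors with the signs of $\Sigma_l$ contains a point with residual smaller than $\norm{r_l}$. The least residual on the cone of $\Sigma_{l'}$ is $\norm{r_{l'+1}}\ge\norm{r_l}$.

There are finitely many possibilities for these sets, indices and signs. Fix one which occurs. For variable $A$, define $\lambda_{l+1}$ as the point of the line $\lambda_l+\R\,\Pi_{I_l}Ax_0$ that satisfies the equation for $j_l$. By induction it satisfies all of $\Sigma_l$, and it is a rational function of $A$. It suffices to show that $\ip{a_j}{\lambda_{k+1}}^2$ is not identically one.

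\medskip\noindent\textbf{Step 2 (Degenerating the metric):}
Let $E_p\subset\R^N$ be the span of the first $p$ basis vectors. Take $A$ generic and $y=Ax_0$, and replace $A$ by $QA$, where $Q=\operatorname{diag}(\delta,\delta^2,\dots,\delta^N)$. In the variable $\nu=Q\lambda$, the systems $\Sigma_l$ are those of $A$. The direction $v$ of step $l$ is determined by $A_{I_l}^\top v=0$ and $Q^{-2}v-y\in\operatorname{range}A_{I_l}$.

Let $p=|I_l|<N$. The kernel of $A_{I_l}^\top$ has a basis $v_i\in e_i+E_p$, $i>p$. Writing $v=\sum_ic_iv_i$ and testing against $v_i$ gives
\[
\delta^{-2i}c_i+O(\delta^{-2p}\norm c)=\ip{v_i}y .
\]
Hence $\delta^{-2p-2}v\to\ip{v_{p+1}}y\,v_{p+1}$ as $\delta\downarrow0$. The vector $x_0$ is not supported in $I_l$, because $r_l\ne0$. So $\ip{v_{p+1}}y$ and $\ip{v_{p+1}}{a_{j_l}}$ are generically nonzero.

Thus the points $Q\lambda_l$ converge to those of a simpler recursion: step $l$ changes only the first $|\Sigma_l|$ coordinates, so as to solve $\Sigma_l$. It suffices to show that $j$ is generically not tight at the end of this recursion.

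A step of the new recursion is overwritten if the next system has at least as many equations. Deleting such steps repeatedly leaves systems $\Sigma^1,\dots,\Sigma^q=\Sigma_k$ of sizes $p_1>\dots>p_q$. They define points $\nu^0=0,\nu^1,\dots,\nu^q$, where $\nu^l$ solves $\Sigma^l$ and $\nu^l-\nu^{l-1}\in E_{p_l}$.

\medskip\noindent\textbf{Step 3 (The limiting recursion has no ties):}
We prove by induction on $l$ that for generic $A$:
\begin{enumerate}
\item[(a)] coordinate $p_l$ of $\nu^l-\nu^{l-1}$ is nonzero;
\item[(b)] no index outside $\Sigma^l$ is tight at $\nu^l$.
\end{enumerate}
The point $\nu^{l-1}$ does not solve $\Sigma^l$. This is clear for $l=1$, and otherwise it follows from \eqref{eq:nest} and (b) for $l-1$. So some coordinate of $\nu^l-\nu^{l-1}$ is a nonzero rational function of $A$. Permuting the first $p_l$ rows of $A$ permutes the coordinates of $\nu^1,\dots,\nu^l$ in the same way. This proves (a).

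By (a), the vectors $\nu^1,\dots,\nu^l$ are linearly independent. Choose $u$ orthogonal to $\nu^1,\dots,\nu^{l-1}$ but not to $\nu^l$. For an index $i$ outside $\Sigma^l$, add a small multiple of $u$ to $a_i$. All defining equations remain valid, so $\nu^1,\dots,\nu^l$ do not change, while $\ip{a_i}{\nu^l}$ does. This rational function is therefore not constant, which proves (b). The case $l=q$ completes the proof. \qed

\end{document}
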